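# A Short Convergence Proof for Accelerated and Inexact Expectation Maximization in Convex One-Bit Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the convergence rates of expectation maximization (EM) that Shao, Ma, Liu and Huang obtained for one-bit MIMO-OFDM detection. For one-bit regression with a convex penalty and an optimal solution, they proved a $1/k$ bound for EM and a $1/k^2$ bound for accelerated EM. They extended both to inexact M-steps, assuming a data matrix of full column rank and, without acceleration, descent. We derive all four bounds from one lemma, which reduces an inexact step to the exact step by a triangle inequality. This removes the discrete Gronwall–Bihari argument used in the existing analyses. The proof also accepts a weaker accuracy condition and lowers the error coefficient from $2$ to $\sqrt2$.

## 1. Introduction

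One-bit analog-to-digital converters make large antenna arrays cheaper, but they complicate detection. With OFDM, quantization couples the subcarriers, and the receiver faces one very large regression problem with binary observations. EM suits this problem because each M-step is an unquantized regression, in which the subcarriers separate again.

### 1.1 The Problem of Interest: EM Convergence Rates

Shao, Ma, Liu and Huang [1] bounded the number of EM iterations needed. Their main result is a family of four rates for a convex penalty. These cover standard, accelerated, inexact, and accelerated inexact EM [1, Props. 2, 4, 5, 6].

The inexact cases carry most of the technical weight. There, the error in each step is multiplied by an unknown distance involving the new iterate, and a second argument is needed to bound those distances.

### 1.2 This Work

We prove all four rates without that second argument. The idea is to give each point one extra coordinate, the square root of its surrogate value. In the enlarged space the usual potential is a squared length, and the inexact iterate lies close to the exact one. The errors then add by the triangle inequality.

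Under the assumptions of [1], we obtain every bound with the same or a smaller constant. The proof uses only calculus and elementary convex analysis, and it imports no lemma from [1].

Separately, we correct the lower bound [1, Prop. 3], which fails as stated. We do not treat non-convex penalties [1, Prop. 7].

### 1.3 Related Works

The exact case is classical. The one-step inequality is the three-point inequality of Beck and Teboulle [2], and we derive it as Mairal does [3, Lemma 2.1]. The potential for acceleration is also from [2], and our comparison points are the standard ones; see [4, Appendix A] for a recent concise account. Kunstner, Kumar and Schmidt [5] obtained a $1/k$ rate for EM in convex regions through mirror descent. The identification of the present EM surrogate with a proximal gradient (PG) model comes from [1].

For inexact steps, the closest work is by Schmidt, Le Roux and Bach [6], whose method [1] follows. Jiang, Sun and Toh [7] treat acceleration with a positive definite metric and a subgradient residual, a setting very near that of [1, Prop. 6]. Attouch and Chbani [8] and Salzo [9] give more direct proofs of the required Gronwall–Bihari lemma, but still use it.

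Comparing an inexact step with an exact one goes back to Rockafellar [10], who applied the triangle inequality to the distance from a solution. Taking the square root of an energy is customary for differential equations. Converting a residual into an objective gap, and a gap into a distance, is also standard [11]. Our contribution is Lemma 1, which makes Rockafellar's comparison work for the whole potential, objective value included. We are not aware of an earlier statement of it.

### 1.4 Organization and Notations

Section 2 recalls the EM surrogate. Section 3 states and discusses the results, and Section 4 concludes. The proofs are in the Appendix.

We write $\|\cdot\|$ for the Euclidean norm, $\partial$ for the convex subdifferential, and $\sigma_{\min},\sigma_{\max}$ for the extreme singular values. The standard Gaussian density and distribution function are $\phi$ and $\Phi$. The ratio $\psi=\phi/\Phi$ acts on vectors entrywise.

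## 2. A Review of EM for One-Bit Regression

Suppose we observe $y=\operatorname{sgn}(A\theta+v)$, where $A\in\mathbb R^{m\times n}$ is known and $v\sim\mathcal N(0,\sigma^2I)$. One-bit MIMO-OFDM detection has this form once real and imaginary parts are separated. Let $B=\operatorname{Diag}(y)A/\sigma$, with rows $b_i^\top$. The negative log-likelihood and its gradient are

$$
f(\theta)=-\sum_{i=1}^m\log\Phi(b_i^\top\theta),\qquad \nabla f(\theta)=-B^\top\psi(B\theta). \tag{1}
$$

At a point $\vartheta$, the E-step estimates the sign-adjusted, rescaled unquantized signal by its conditional mean $B\vartheta+\psi(B\vartheta)$. The resulting surrogate is

$$
g(\theta|\vartheta)=\tfrac12\|B\vartheta+\psi(B\vartheta)-B\theta\|^2+\text{const.}, \tag{2}
$$

with the constant chosen so that $g(\vartheta|\vartheta)=f(\vartheta)$. From here on, (1) and (2) serve as definitions and $B$ is arbitrary.

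## 3. Convergence Analysis

### 3.1 Problem Setup

Consider

$$
\min_{\theta\in\mathbb R^n}F(\theta):=f(\theta)+h(\theta), \tag{3}
$$

where $h:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and convex. Assume that a minimizer $\theta^\star$ exists. Given any $\theta^0\in\mathbb R^n$, put

$$
G(\theta|\vartheta)=g(\theta|\vartheta)+h(\theta),\qquad R=\|B(\theta^0-\theta^\star)\|.
$$

At iteration $k\ge0$, the M-step approximately minimizes $G(\cdot|\vartheta^k)$. We say that it has *accuracy* $\delta_{k+1}\ge0$ if the minimum is attained and the output satisfies

$$
G(\theta^{k+1}|\vartheta^k)\le\min_\theta G(\theta|\vartheta^k)+\tfrac12\delta_{k+1}^2. \tag{4}
$$

*Standard EM* takes $\vartheta^k=\theta^k$. *Accelerated EM* takes $\vartheta^0=\theta^0$, $t_0=1$ and, for $k\ge1$,

$$
t_k=\frac{1+\sqrt{1+4t_{k-1}^2}}2,\qquad 
\vartheta^k=\theta^k+\frac{t_{k-1}-1}{t_k}(\theta^k-\theta^{k-1}). \tag{5}
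$$

### 3.2 Standard, Accelerated and Inexact EM

**Proposition 1.** *In the setup of Section 3.1, suppose that the M-steps have accuracies $\delta_1,\delta_2,\ldots$ Then the following hold for all $k\ge1$.*

*(a) For standard EM with nonincreasing values $F(\theta^i)$,*

$$
F(\theta^k)-F(\theta^\star)\le\frac1{2k}\Big(R+\sqrt2\sum_{i=1}^k\delta_i\Big)^2. \tag{6}
$$

*(b) For accelerated EM,*

$$
F(\theta^k)-F(\theta^\star)\le\frac2{(k+1)^2}\Big(R+\sqrt2\sum_{i=1}^k i\,\delta_i\Big)^2. \tag{7}
$$

Appendix A contains the proof. The next statement, checked in Appendix B, shows that the hypotheses of [1] are special cases.

**Proposition 2.** *In the setup of Section 3.1, the following hold.*

*(a) With exact M-steps and any $B$, standard EM satisfies (6) and accelerated EM satisfies (7), with all $\delta_i=0$.*

*(b) Suppose that $B$ has full column rank and that, for all $k\ge0$,*

$$
\operatorname{dist}\big(0,\partial G(\theta^{k+1}|\vartheta^k)\big)\le\varepsilon_{k+1}.
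$$

*Put $\delta_i=\varepsilon_i/\sigma_{\min}(B)$. Then accelerated EM satisfies (7). Standard EM satisfies (6) provided that $G(\theta^{k+1}|\theta^k)\le G(\theta^k|\theta^k)$ for all $k$.*

Part (a) gives [1, Props. 2 and 4]. Part (b) gives [1, Props. 5 and 6], with $\sqrt2$ in place of their coefficient $2$.

### 3.3 Insight Behind the Proof, and Prior Work

For $a\in\operatorname{dom}h$ and $b\in\mathbb R^n$, define

$$
D(a,b)=\sqrt{2\big(F(a)-F(\theta^\star)\big)+\|B(a-b)\|^2}. \tag{8}
$$

Lemma 1 below says that an M-step from $\vartheta$ to $\theta^+$ with accuracy $\delta$ satisfies

$$
D(\theta^+,z)\le D(z,\vartheta)+\sqrt2\,\delta
$$

for every $z\in\operatorname{dom}h$. The error term is a known number, so these inequalities can be chained directly.

By comparison, [1] starts from

$$
F(\theta^+)-F(z)\le\tfrac12\|B(\vartheta-z)\|^2-\tfrac12\|B(\theta^+-z)\|^2+\varepsilon\|\theta^+-z\|,
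$$

and [6, 8, 9] start from analogous inequalities. Because the last term contains the new iterate, summation gives only an implicit estimate. A Gronwall–Bihari lemma must then resolve it, and in [1] the resulting distance bounds are substituted back into the sum. For an objective-gap condition such as (4), the proofs in [6, 9] also need a description of the inexact step by approximate subgradients.

Our proof has none of these stages. When $\delta=0$ it reduces to the classical argument, and inexactness adds one triangle inequality to that argument.

### 3.4 The Slow Convergence Phenomenon Revisited

This subsection is not needed for the rates above. The lower bound [1, Prop. 3] rests on the claim that $\psi<1$ everywhere. In fact $\psi(u)>-u$, by (9) below, and the proposition itself can fail.

Take $m=n=1$, $B=1$ and $\theta^0=-3$, and let $h$ be the indicator of $[-3,0]$. Since $-3+\psi(-3)>0$, both EM and PG reach $\theta^\star=0$ in one step. For tolerance $1$, however, [1, Prop. 3(a)] requires $k\ge2$.

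The remedy is to start at a feasible point and replace $\sqrt m$ by $\|\psi(B\theta^0)\|$.

**Proposition 3.** *In the setup of Section 3.1, let $B\ne0$. Suppose that either $h=\lambda\|\cdot\|^2/2$ with $\lambda>0$, or $h$ is the indicator of a closed convex set containing $\theta^0$, in which case put $\lambda=0$.*

*Run exact standard EM and put $M=B$, or run exact PG with step size $\sigma_{\max}(B)^{-2}$ and put $M=\sigma_{\max}(B)I$. Let $s$ be the smallest positive singular value of $M$, and let $P$ be the orthogonal projector onto its row space. If $\|\theta^k-\theta^\star\|\le\varepsilon$, then*

$$
k\ge s^2\,\frac{\|P(\theta^\star-\theta^0)\|-\varepsilon}{\lambda\|P\theta^0\|+s\|\psi(B\theta^0)\|}.
$$

The proof is in Appendix C. At $\theta^0=0$ we have $\|\psi(B\theta^0)\|=\sqrt{2m/\pi}<\sqrt m$, so the bounds claimed in [1] do hold for a feasible zero initialization.

## 4. Conclusion

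For convex penalties, the four EM rates of [1] follow from one inequality for the square root of the usual potential. Treating that square root as a Euclidean length makes the M-step errors additive, which shortens the proof and improves its constant.

## Appendix

## A. Proof of Proposition 1

Subtract a constant from $h$ so that $F(\theta^\star)=0$.

### A.1 Two Properties of the Surrogate

Let $\ell=-\log\Phi$. We first verify the classical bounds $0\le\ell''\le1$ [12]. Let $X$ be an $\mathcal N(u,1)$ variable conditioned to be positive. Differentiating the logarithm of $\Phi(u)/\phi(u)=\int_0^\infty e^{ux-x^2/2}\,dx$ once and twice gives

$$
u+\psi(u)=\mathbb E X>0,\qquad 1-\ell''(u)=\operatorname{Var}X\ge0. \tag{9}
$$

Since $\ell''(u)=\psi(u)(u+\psi(u))$, both bounds follow. Hence $0\preceq\nabla^2f\preceq B^\top B$.

By (1) and (2), the function $g(\cdot|\vartheta)-f$ vanishes at $\vartheta$ together with its gradient, and its Hessian lies between $0$ and $B^\top B$. Taylor's formula gives

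$$
F(\theta)\le G(\theta|\vartheta)\le F(\theta)+\tfrac12\|B(\theta-\vartheta)\|^2. \tag{10}
$$

Also, $G(\cdot|\vartheta)$ is $\frac12\|B\,\cdot\|^2$ plus a convex function. Thus, for every $e\in\partial G(\theta'|\vartheta)$,

$$
G(\theta|\vartheta)\ge G(\theta'|\vartheta)+\langle e,\theta-\theta'\rangle+\tfrac12\|B(\theta-\theta')\|^2. \tag{11}
$$

### A.2 One M-Step

**Lemma 1.** *Let $\bar\theta$ minimize $G=G(\cdot|\vartheta)$, and let $G(\theta^+)\le G(\bar\theta)+\delta^2/2$ with $\delta\ge0$. Then, for every $z\in\operatorname{dom}h$,*

$$
D(\theta^+,z)\le D(z,\vartheta)+\sqrt2\,\delta.
$$

*Proof.* Taking $\theta'=\bar\theta$ and $e=0$ in (11) gives

$$
\|B(\theta-\bar\theta)\|^2\le2G(\theta)-2G(\bar\theta)\quad\text{for all }\theta. \tag{12}
$$

Since $G\ge F\ge0$, we may define on $\operatorname{dom}h$ the vector

$$
p(\theta)=\big(\sqrt{2G(\theta)},\ B(\theta-z)\big)\in\mathbb R^{1+m}.
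$$

By (12) at $\theta=z$ and then (10),

$$
\|p(\bar\theta)\|^2\le2G(z)\le D(z,\vartheta)^2.
$$

By $(\sqrt a-\sqrt b)^2\le|a-b|$ and (12) at $\theta=\theta^+$,

$$
\|p(\theta^+)-p(\bar\theta)\|^2\le\delta^2+\delta^2.
$$

Finally, $D(\theta^+,z)\le\|p(\theta^+)\|$ because $F\le G$. The triangle inequality finishes the proof. ∎

### A.3 Standard EM

Put $r_0=R$ and $r_k=\big(2kF(\theta^k)+\|B(\theta^k-\theta^\star)\|^2\big)^{1/2}$ for $k\ge1$. Descent and Lemma 1 with $z=\theta^\star$ give

$$
\begin{aligned}
r_{k+1}^2&=2kF(\theta^{k+1})+D(\theta^{k+1},\theta^\star)^2\\
&\le2kF(\theta^k)+\big(\|B(\theta^k-\theta^\star)\|+\sqrt2\,\delta_{k+1}\big)^2
\le\big(r_k+\sqrt2\,\delta_{k+1}\big)^2,
\end{aligned}
$$

where the terms with factor $2k$ are omitted at $k=0$. Hence $\sqrt{2kF(\theta^k)}\le r_k\le R+\sqrt2\sum_{i=1}^k\delta_i$, which is (6).

### A.4 Accelerated EM

Put $z^k=(1-1/t_k)\theta^k+\theta^\star/t_k$. For $k\ge1$, convexity of $F$ and (5) give

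$$
\begin{aligned}
t_k^2F(z^k)&\le(t_k^2-t_k)F(\theta^k)=t_{k-1}^2F(\theta^k),\\
t_k(\vartheta^k-z^k)&=t_{k-1}\theta^k-(t_{k-1}-1)\theta^{k-1}-\theta^\star=t_{k-1}(\theta^k-z^{k-1}).
\end{aligned}
$$

Therefore $t_kD(z^k,\vartheta^k)\le\rho_k$, where $\rho_k:=t_{k-1}D(\theta^k,z^{k-1})$. The same inequality holds at $k=0$ with $\rho_0:=R$, because $z^0=\theta^\star$. Lemma 1 with $z=z^k$ now gives

$$
\rho_{k+1}=t_kD(\theta^{k+1},z^k)\le\rho_k+\sqrt2\,t_k\delta_{k+1}.
$$

Hence $t_{k-1}\sqrt{2F(\theta^k)}\le\rho_k\le R+\sqrt2\sum_{i=1}^kt_{i-1}\delta_i$. By (5), each increment $t_i-t_{i-1}$ lies in $[\frac12,1]$, so $(i+1)/2\le t_{i-1}\le i$. This proves (7). ∎

## B. Proof of Proposition 2

Exact M-steps have accuracy zero. In case (b), $G=G(\cdot|\vartheta^k)$ is proper, lower semicontinuous and strongly convex, so it attains its minimum. Apply (11) at $\theta'=\theta^{k+1}$ with $\|e\|\le\varepsilon_{k+1}$, and write $d=\|\theta-\theta^{k+1}\|$. For every $\theta$,

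$$
G(\theta^{k+1})-G(\theta)\le\varepsilon_{k+1}d-\tfrac12\sigma_{\min}(B)^2d^2\le\frac{\varepsilon_{k+1}^2}{2\sigma_{\min}(B)^2},
$$

which is (4).

For standard EM, in either case,

$$
F(\theta^{k+1})\le G(\theta^{k+1}|\theta^k)\le G(\theta^k|\theta^k)=F(\theta^k).
$$

So Proposition 1 applies. ∎

## C. Proof of Proposition 3

Let $W=M^\top M$ and $d^k=\theta^{k+1}-\theta^k$. For both methods, the optimality condition of a step is

$$
-\nabla f(\theta^k)-Wd^k\in\partial h(\theta^{k+1}). \tag{13}
$$

For $k\ge1$, averaging the Hessian gives $\nabla f(\theta^k)-\nabla f(\theta^{k-1})=Hd^{k-1}$ with $0\preceq H\preceq W$. Monotonicity of $\partial h$ and the Cauchy–Schwarz inequality for $W-H$ yield

$$
\|Md^k\|^2\le\langle(W-H)d^{k-1},d^k\rangle\le\|Md^{k-1}\|\,\|Md^k\|.
$$

Thus $\|Md^k\|\le\|Md^0\|$ for all $k$.

The first step satisfies

$$
\|Md^0\|^2\le\langle\psi(B\theta^0),Bd^0\rangle-\lambda\langle P\theta^0,Pd^0\rangle.
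$$

For the indicator, this follows from (13), $0\in\partial h(\theta^0)$ and monotonicity. For the quadratic penalty, take the inner product of (13) with $Pd^0$, use $BP=B$ and $WP=W$, and discard $\lambda\|Pd^0\|^2$.

Since $\|Bx\|\le\|Mx\|$ and $s\|Px\|\le\|Mx\|$ for all $x$, we conclude that

$$
s\big(\|P(\theta^\star-\theta^0)\|-\varepsilon\big)\le\|M(\theta^k-\theta^0)\|\le k\|Md^0\|\le k\Big(\|\psi(B\theta^0)\|+\frac\lambda s\|P\theta^0\|\Big).
$$

Rearranging gives the claim. ∎
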